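\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\oN}{\overline{\mathcal N}}

\title{A Short Proof of Fast Rates for\\ Regularized Adversarial Imitation Learning}
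\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhou, Li, Braverman and Zhang that Dually Regularized
AIL reaches a regularized imitation gap of $\widetilde{\mathcal O}(1/K+1/N)$
from $K$ online episodes and $N$ expert trajectories. We give a short,
self-contained proof for the same algorithm, assumptions and parameters. The
main step compares the learner with an arbitrary policy through one inequality
for exponentiated values. It needs no optimal policy, no performance-difference
identity and no recursion for the error against optimal values. On the reward
side, one scalar inequality links mirror descent to the population loss. A
single martingale bound handles all the randomness. The proof also removes a
factor of the horizon from the planning term of the regret.
\end{abstract}

\section{Introduction}

In adversarial imitation learning (AIL), one player looks for a reward under
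which the expert outperforms the learner, and the other adjusts the policy to
close that gap \citep{ho2016}. Practical methods regularize both players, for
instance with a quadratic penalty on the reward and an entropy term for the
policy \citep{alhafez2023}. \citet{zhou2026} recently showed that these two
penalties lead to fast rates under general function approximation.

Their analysis of the policy player goes through the optimal regularized policy.
It characterizes that policy, writes suboptimality as a sum of KL divergences to
it, and shows that the estimated action values dominate the optimal ones. It
then bounds each divergence by a squared value error, and each value error by
the bonuses still to come. Every bonus is thus charged again at every earlier
stage. Their analysis of the reward player goes through an empirical loss, whose
leftover curvature is matched against a corrected noise process. This suggests a
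question:
\begin{center}
\emph{Can the fast rate be proved without these intermediate objects?}
\end{center}
We show that it can. Our contributions are the following.

\vspace{.3em}\noindent\textbf{A direct proof.}
We exponentiate the difference between the value of an arbitrary policy and the
planner's estimate. By Jensen's inequality, the result obeys a linear inequality
along the learner's own trajectory. One Taylor expansion at the end of the
trajectory then gives the planning bound (Lemma~\ref{lem:compare}). For rewards,
we apply concentration directly to the quantity that mirror descent controls.
The same tail bound (Lemma~\ref{lem:tail}) serves for the expert sample, the
learner sample, the regression and the bonuses.

\vspace{.3em}\noindent\textbf{A smaller planning term.}
Expanding once per trajectory, instead of once per stage, saves a factor of the
horizon $H$. Theorem~\ref{thm:main} has explicit constants, and its planning
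coefficient is $H^2\beta^2/\tau$ in place of $H^3\beta^2/\tau$.

\section{Related Work}

Table~\ref{tab:compare} compares our argument with that of \citet{zhou2026},
which is the only earlier proof we know.

\begin{table}[t]
\centering\small
\caption{Two analyses of Dually Regularized AIL under identical assumptions.}
\label{tab:compare}
\vspace{.4em}
\begin{tabularx}{\linewidth}{@{}Xll@{}}
\toprule
Ingredient & \citet{zhou2026} & This paper\\
\midrule
Optimal policy and soft Bellman optimality & used & not used\\
KL performance-difference identity & used & not used\\
Sign of $\wh Q-Q^\star$ and a recursion for it & used & not used\\
Empirical regret and corrected noise process & used & not used\\
Separate exponential-moment arguments & three & one\\
\midrule
Coefficient of the planning term & $H^3\beta^2/\tau$ & $H^2\beta^2/\tau$\\
\bottomrule
\end{tabularx}
\end{table}

\vspace{.3em}\noindent\textbf{Finite-sample adversarial imitation learning.}
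The setting, the algorithm and the original theorem are due to \citet{zhou2026}.
We invoke none of their lemmas, but we keep several of their ideas. These are
the split into reward and policy errors, the eluder bound on a mirror-descent
step, and the covering of pairs of rewards so that expert data can be reused.
Like theirs, our regression step is the usual least-squares confidence argument
\citep{russo2013}, made uniform over targets.

\vspace{.3em}\noindent\textbf{Fast rates in regularized reinforcement learning.}
\citet{zhao2025} obtained logarithmic regret by showing that optimism makes the
KL-regularized loss quadratic in the bonuses. \citet{hong2026} and
\citet{zhou2026} follow this approach with a quadratic bound at each stage. We
use the same elementary inequality as the latter, $e^{-x}\le1-x+x^2/2$ for
$x\ge0$, but apply it to a whole trajectory. Exponentiating values to make a
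Bellman equation linear is the device of \citet{kappen2005} and
\citet{todorov2006}. The identity \eqref{eq:own} is a form of path consistency
\citep{nachum2017}. Closest to our saving in $H$ is \citet{liu2026a}, who gains
a horizon factor for tabular MDPs with a generative model through a martingale
identity along trajectories. \citet{liu2026b} applies the Donsker--Varadhan
inequality to path laws in the offline setting. Both arguments start from the
KL divergence to the optimal policy.

\vspace{.3em}\noindent\textbf{Curvature and online-to-batch conversion.}
Paying for variance with the curvature of the loss is a well-established
technique \citep{kakade2008,hoeven2022}, as is telescoping in a growing
quadratic norm \citep{hazan2007}. Lemma~\ref{lem:tail} is an uncentered form of
the Freedman-type inequality of \citet{beygelzimer2011}, with the same proof.

\section{Preliminaries}

We work in an episodic MDP with horizon $H$, transition kernels $P_h$ and a
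fixed initial state $s_1$. We write $z=(s,a)$ and
$[P_hV](z)=\E_{s'\sim P_h(\cdot\mid z)}V(s')$. For a policy
$\pi=(\pi_h)_{h\in[H]}$, the symbol $\E_\pi$ averages over its trajectory
$(z_h)_{h\in[H]}$, and $d_h^\pi$ is the law of $z_h$. The learner holds $N$
independent trajectories $(z_h^i)_{h\in[H]}$ of an expert $\pi^E$ with
occupancies $d_h^E$. We put $\wh\E_hf=N^{-1}\sum_{i=1}^Nf(z_h^i)$. Rewards
$r=(r_h)_{h\in[H]}$ take values in $[-1,1]$ and belong to a convex class $\cR$,
whose stage-$h$ projection is $\cR_h$.

\paragraph{KL-regularized values.}
Fix a reference policy $\piref$ and $\tau>0$. For a bounded reward $u$, set
$V_{H+1}^\pi=0$ and
\[
Q_h^\pi=u_h+P_hV_{h+1}^\pi,\qquad
V_h^\pi(s)=\E_{a\sim\pi_h(\cdot\mid s)}Q_h^\pi(s,a)
-\tau\operatorname{KL}\bigl(\pi_h(\cdot\mid s)\,\|\,\piref_h(\cdot\mid s)\bigr).
\]
The value $-\infty$ is allowed. Let $J_u(\pi)=V_1^\pi(s_1)$. As in
\citet{zhou2026}, the expert's expected KL cost is assumed finite.

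\paragraph{Regularized objective.}
Fix $\alpha>0$ and $\omega\in(0,1)$. With the subscript $+$ for the learner and
$-$ for the expert, define
\[
\alpha_+=\alpha(1-\omega),\qquad \alpha_-=\alpha\omega,\qquad
\phi_\pm(x)=\pm x+\frac{\alpha_\pm}2x^2,\qquad
c_\pm=\frac{4(1+\alpha_\pm)^2}{\alpha_\pm}.
\]
The payoff and the regret of a sequence $(\pi_k,r_k)_{k\in[K]}$ are
\begin{align*}
\mathcal L(\pi,r)&=J_r(\pi^E)-J_r(\pi)
-\frac12\sum_{h=1}^H\Bigl(\alpha_-\E_{d_h^E}r_h^2+\alpha_+\E_{d_h^\pi}r_h^2\Bigr),\\
\Reg(K)&=\sup_{r\in\cR}\sum_{k=1}^K\mathcal L(\pi_k,r)
-\inf_\pi\sum_{k=1}^K\mathcal L(\pi,r_k).
\end{align*}

\paragraph{Function approximation.}
Let $\Vm=H(1+\alpha_+/2)$, so that $|\phi_+(r_h)|\le\Vm/H$. Action values are
fitted in nonempty classes $\cF_h$ of functions bounded by $2\Vm$ in absolute
value. For a class $\mathcal C$, the number $\cN_{\mathcal C}(\kappa)$ is the
least size of a sup-norm $\kappa$-cover with centers in $\mathcal C$.

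\begin{definition}[Generalized eluder dimension; \citealp{agarwal2023}]
For $\lambda>0$, let
\begin{align*}
D_{\mathcal C}^2(z;z_1,\dots,z_{k-1};\lambda)
&=\sup_{f,g\in\mathcal C}\frac{(f-g)(z)^2}{\lambda+\sum_{j<k}(f-g)(z_j)^2},\\
\dim_K(\mathcal C,\lambda)
&=\sup_{z_1,\dots,z_K}\sum_{k=1}^K
\min\bigl\{1,D_{\mathcal C}^2(z_k;z_1,\dots,z_{k-1};\lambda)\bigr\}.
\end{align*}
We abbreviate $d_\cR=H^{-1}\sum_h\dim_K(\cR_h,4/K^2)$ and
$d_\cF=H^{-1}\sum_h\dim_K(\cF_h,\lambda)$.
\end{definition}

\section{Dually Regularized Adversarial Imitation Learning}
\label{sec:alg}

We restate Algorithm~1 of \citet{zhou2026} in this notation. It starts from any
$r_1\in\cR$ and runs two phases in each episode $k\in[K]$. The pair visited at
stage $h$ of episode $k$ is $z_{k,h}=(s_{k,h},a_{k,h})$, and
$\mathcal D_{k-1,h}=(z_{j,h})_{j<k}$.

\paragraph{Phase I: Backward planning.}
Put $u_{k,h}=\phi_+(r_{k,h})$ and $\wh V_{k,H+1}=0$. For $h=H,\dots,1$, compute
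\begin{align}
\wh f_{k,h}&\in\arg\min_{f\in\cF_h}\sum_{j<k}
\bigl(f(z_{j,h})-u_{k,h}(z_{j,h})-\wh V_{k,h+1}(s_{j,h+1})\bigr)^2,\notag\\
b_{k,h}(z)&=\min\bigl\{4\Vm,\ \beta D_{\cF_h}(z;\mathcal D_{k-1,h};\lambda)\bigr\},\notag\\
\wh Q_{k,h}&=\clip_{[-\Vm,\Vm]}(\wh f_{k,h}+b_{k,h}),\qquad
\wh V_{k,h}(s)=\tau\log\E_{a\sim\piref_h(\cdot\mid s)}e^{\wh Q_{k,h}(s,a)/\tau},
\label{eq:soft}\\
\pi_{k,h}(a\mid s)&=\piref_h(a\mid s)\,
e^{(\wh Q_{k,h}(s,a)-\wh V_{k,h}(s))/\tau}.\label{eq:gibbs}
\end{align}
Then run $\pi_k$ for one episode.

\paragraph{Phase II: Reward learning.}
For $v=(v_h)_{h\in[H]}$, define a linear form and a seminorm by
\begin{align*}
\langle\wh g_k,v\rangle&=\sum_{h=1}^H\Bigl[
\bigl(\phi_+'(r_{k,h})\,v_h\bigr)(z_{k,h})
+\wh\E_h\bigl[\phi_-'(r_{k,h})\,v_h\bigr]\Bigr],\\
\norm v_k^2&=\sum_{h=1}^H\Bigl[\alpha_+\sum_{j\le k}v_h(z_{j,h})^2
+k\alpha_-\wh\E_hv_h^2\Bigr].
\end{align*}
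The next reward is given by the mirror-descent step
\begin{equation}\label{eq:omd}
r_{k+1}\in\arg\min_{r\in\cR}\Bigl\{\langle\wh g_k,r\rangle
+\frac\rho2\norm{r-r_k}_k^2\Bigr\}.
\end{equation}
The output $\bar\pi_K$ draws $k\in[K]$ uniformly and follows $\pi_k$ for the
whole episode. Its payoff is
$\mathcal L(\bar\pi_K,r)=K^{-1}\sum_k\mathcal L(\pi_k,r)$.

\section{Theoretical Analysis}

The hypotheses below are those of \citet{zhou2026}.

\begin{definition}[Bonus and value classes]
Let $\cB_h$ be a deterministic class of $[0,4\Vm]$-valued functions that
contains $b_{k,h}$ for every $k$ and every history. Let $\cV_h$ be the set of
soft values produced by \eqref{eq:soft} as $(\wh f_{k,h},b_{k,h})$ ranges over
all of $\cF_h\times\cB_h$. Put $\cV_{H+1}=\{0\}$.
\end{definition}

Thus $\wh V_{k,h}\in\cV_h$, and $|V|\le\Vm$ for each $V\in\cV_h$. All covering
numbers are assumed finite. With factors at stage $H+1$ read as $1$, set
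\[
\oN_\cR(\kappa)=\max_h\cN_{\cR_h}(\kappa),\qquad
\oN_{\cF\oplus\cB}(\kappa)=\max_h\cN_{\cF_h}(\kappa)\,
\cN_{\cF_{h+1}}(\kappa/2)\,\cN_{\cB_{h+1}}(\kappa/2).
\]

\begin{assumption}[Bellman completeness]\label{ass:complete}
The class $\cF_h$ contains $\phi_+(r_h)+P_hV$ whenever $h\in[H]$, $r\in\cR$ and
$V\in\cV_{h+1}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\lambda>0$, and define
\[
L_-=\log\frac{4H\oN_\cR(1/N^2)^2}\delta,\quad
L_+=\log\frac{4H\oN_\cR(1/K^2)}\delta,\quad
\Lambda=\log\frac{8HK\oN_{\cF\oplus\cB}(\Vm/K^2)}\delta.
\]
Run the algorithm with $\rho=1/2$ and $\beta=\sqrt{\lambda+64\Vm^2\Lambda}$.
Under Assumption~\ref{ass:complete}, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Reg(K)\le Hc_-\Bigl(1+\log K+\frac{5K}NL_-\Bigr)+Hc_+\bigl(d_\cR+6L_+\bigr)
+\frac{4H^2\beta^2}\tau\Bigl(d_\cF+2\log\frac{4H}\delta\Bigr).
\end{equation}
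\end{theorem}

\begin{corollary}[Averaged dual gap]\label{cor:gap}
Let $\bar r_K=K^{-1}\sum_kr_k$. On the event of Theorem~\ref{thm:main}, the gap
$\sup_{r\in\cR}\mathcal L(\bar\pi_K,r)-\inf_\pi\mathcal L(\pi,\bar r_K)$ is at
most $1/K$ times the right side of \eqref{eq:main}.
\end{corollary}

\begin{remark}[Comparison with the original bound]
Up to universal constants, the first two terms of \eqref{eq:main} are those of
\citet[Theorem~1]{zhou2026}. Their third term is
$H^3\beta^2\tau^{-1}(d_\cF+\log(8H/\delta))$, so \eqref{eq:main} implies their
theorem for all values of the parameters. For fixed $\alpha,\omega$ and
$\lambda\le\Vm^2$, we have $\beta^2=\mathcal O(H^2\Lambda)$. Planning then
contributes $\widetilde{\mathcal O}(H^4(1+d_\cF)\Lambda/(\tau K))$ to the gap,
where the original bound has $H^5$.
\end{remark}

\section{Proof Sketch}

The regret is at most a reward-learning error $T_1$ plus a policy-planning error
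$T_2$. We describe the idea for each here, and Appendix~\ref{app:main} gives the
complete proof. The only probabilistic fact we use is that, for bounded adapted
variables, $\sum_t\E_{t-1}[X_t-X_t^2]$ exceeds $\sum_tX_t$ by at most a
logarithm with high probability.

For $T_1$, let $x$ and $y$ be the values of the current reward and a comparator
at a sample point. The update \eqref{eq:omd} controls the observed sum of
$Y=\phi_\pm'(x)(x-y)-\frac{\alpha_\pm}4(x-y)^2$. The loss difference
$\phi_\pm(x)-\phi_\pm(y)$ is at most $Y-Y^2/c_\pm$. With $X=Y/c_\pm$, these two
expressions are exactly the two sides of the tail bound.

For $T_2$, fix an episode and let $\eta_h=(\wh Q_h-u_h-P_h\wh V_{h+1})/\tau$ be
the scaled Bellman residual. Put $S=\sum_h\eta_h(z_h)$. Telescoping and Jensen's
inequality give, for every $\pi$,
\[
J_u(\pi_k)=\wh V_1(s_1)-\tau\E_{\pi_k}S,\qquad
e^{(J_u(\pi)-\wh V_1(s_1))/\tau}\le\E_{\pi_k}e^{-S}.
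\]
If $S\ge0$, expanding the exponentials yields
$J_u(\pi)-J_u(\pi_k)\le\frac\tau2\E_{\pi_k}S^2$. Clipping can make a residual
negative, but only where $\wh Q_h=\Vm$, a value that no policy exceeds. At such
a pair the residual can be taken out of the exponent and charged linearly. The
linear charge cancels against the same term in $J_u(\pi_k)$.

\section{Conclusion}

The fast rate of Dually Regularized AIL follows from one tail bound and
elementary deterministic inequalities. Comparing the learner directly with an
arbitrary policy shortens the analysis and saves a factor of $H$. We do not know
whether the remaining dependence on the horizon is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Proof conventions.}
The hypotheses of Theorem~\ref{thm:main} hold throughout. The minimizers in
Section~\ref{sec:alg} are taken to exist and to be chosen measurably. The expert
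data and the first $k-1$ episodes determine $r_k$, $\pi_k$ and $b_{k,h}$. Given
this history, $z_{k,h}$ has law $d_h^{\pi_k}$. Conditional expectations are
integrals against the sampling laws, so they are defined for all members of a
function class at once. Note that $L_\pm\ge1$, $\Lambda\ge2$ and
$\beta\ge4\Vm$. We write $x^+=\max\{x,0\}$, $x^-=\max\{-x,0\}$ and
$e^{-\infty}=0$.

\subsection{Main Proof of Theorem~\ref{thm:main}}

Let $\ell_k(r)=\sum_h\bigl[\E_{d_h^{\pi_k}}\phi_+(r_h)+\E_{d_h^E}\phi_-(r_h)\bigr]$,
and define
\[
T_1=\sup_{r\in\cR}\sum_{k=1}^K\bigl[\ell_k(r_k)-\ell_k(r)\bigr],\qquad
T_2=\sum_{k=1}^K\Bigl[\sup_\pi J_{u_k}(\pi)-J_{u_k}(\pi_k)\Bigr].
\]

\begin{lemma}[Reward-learning error]\label{lem:reward}
With probability at least $1-\delta/2$, $T_1$ is at most the sum of the first
two terms of \eqref{eq:main}.
\end{lemma}

\begin{lemma}[Policy-planning error]\label{lem:policy}
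With probability at least $1-\delta/2$, $T_2$ is at most the third term of
\eqref{eq:main}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The definition of $\mathcal L$ gives
\[
\mathcal L(\pi_k,r)-\mathcal L(\pi_k,r_k)=\ell_k(r_k)-\ell_k(r),\qquad
\mathcal L(\pi_k,r_k)-\mathcal L(\pi,r_k)=J_{u_k}(\pi)-J_{u_k}(\pi_k).
\]
Adding these and summing over $k$ shows that $\Reg(K)\le T_1+T_2$. Now apply the
two lemmas.
\end{proof}

\subsection{Proof of the Reward-Learning Bound}

\subsubsection{Technical Lemmas}

\begin{lemma}[Uniform tail bound]\label{lem:tail}
For each $\theta\in\Theta$, let $X_1(\theta),\dots,X_n(\theta)\in[-1,1]$ be
adapted to a common filtration, with conditional expectations $\E_t$. Suppose
that a fixed set $\Theta_0\subseteq\Theta$ of at most $M$ elements contains, for
each $\theta$, some $\theta_0$ with $|X_t(\theta)-X_t(\theta_0)|\le\varepsilon$
for all $t$ and all outcomes. Then, for any $p\in(0,1)$, with probability at
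least $1-p$, all $\theta\in\Theta$ and $m\le n$ satisfy
\[
\sum_{t\le m}\E_{t-1}\bigl[X_t(\theta)-X_t(\theta)^2\bigr]
\le\sum_{t\le m}X_t(\theta)+\log\frac Mp+4m\varepsilon .
\]
\end{lemma}

We apply this lemma four times at each stage $h$, always with $p=\delta/(4H)$.
Two applications belong to Lemma~\ref{lem:reward} and two to
Lemma~\ref{lem:policy}, which accounts for their failure probabilities.

For $x,y\in[-1,1]$, put
\[
Y_\pm(x,y)=\phi_\pm'(x)(x-y)-\frac{\alpha_\pm}4(x-y)^2
=(x-y)\Bigl(\pm1+\alpha_\pm\frac{3x+y}4\Bigr).
\]
We apply $Y_\pm$ to functions pointwise and set
$\wh Y_k(r)=\sum_h\bigl[Y_+(r_{k,h},r_h)(z_{k,h})+\wh\E_hY_-(r_{k,h},r_h)\bigr]$.

\begin{lemma}[Mirror descent]\label{lem:omd}
For every outcome and every $r\in\cR$,
\[
\sum_{k=1}^K\wh Y_k(r)\le Hc_-(1+\log K)+Hc_+(d_\cR+1).
\]
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:reward}}

\begin{proof}
Since $|Y_\pm|\le(1+\alpha_\pm)|x-y|$, we have
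\begin{equation}\label{eq:scalar}
\phi_\pm(x)-\phi_\pm(y)=Y_\pm-\frac{\alpha_\pm}4(x-y)^2
\le c_\pm\bigl(X-X^2\bigr),\qquad\text{where }X=Y_\pm/c_\pm.
\end{equation}
The function $Y_\pm$ and both of its partial derivatives are bounded by
$2(1+\alpha_\pm)\le c_\pm/2$ in absolute value. Hence $|X|\le1$, and $X$ is
$1$-Lipschitz in $(x,y)$ for the maximum norm.

Fix $h$. Apply Lemma~\ref{lem:tail} to $X_k=Y_+(r_{k,h},r_h)(z_{k,h})/c_+$,
indexed by $r_h\in\cR_h$, with $\varepsilon=1/K^2$ and $M=\oN_\cR(1/K^2)$. By
\eqref{eq:scalar}, for all $r_h$,
\[
\sum_{k=1}^K\E_{d_h^{\pi_k}}\bigl[\phi_+(r_{k,h})-\phi_+(r_h)\bigr]
\le\sum_{k=1}^KY_+(r_{k,h},r_h)(z_{k,h})+5c_+L_+ .
\]
Apply it again to $X_i=Y_-(q,r_h)(z_h^i)/c_-$, indexed by $(q,r_h)\in\cR_h^2$,
with $\varepsilon=1/N^2$ and $M=\oN_\cR(1/N^2)^2$. For all $q$ and $r_h$,
\[
\E_{d_h^E}\bigl[\phi_-(q)-\phi_-(r_h)\bigr]
\le\wh\E_hY_-(q,r_h)+\frac{5c_-L_-}N .
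\]
This holds for all $q$ at once, so we may take $q=r_{k,h}$ and sum over $k$.
Adding the two bounds and summing over $h$ gives
\[
T_1\le\sup_{r\in\cR}\sum_{k=1}^K\wh Y_k(r)+5Hc_+L_++\frac{5HK}Nc_-L_- ,
\]
and Lemma~\ref{lem:omd} finishes the proof.
\end{proof}

\subsubsection{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
On $[-1,1]$ we have $e^{-x}\le1-(x-x^2)$, so
$\E_{t-1}e^{-X_t}\le\exp(-\E_{t-1}[X_t-X_t^2])$. For fixed $\theta$, the process
$\exp\bigl(\sum_{t\le m}(\E_{t-1}[X_t-X_t^2]-X_t)\bigr)$ is therefore a
nonnegative supermartingale started at $1$. By Ville's maximal inequality, such
a process ever exceeds $M/p$ with probability at most $p/M$. Take a union bound
over $\Theta_0$. Passing from $\theta_0$ to $\theta$ changes each summand by at
most $4\varepsilon$, because $x-x^2$ is $3$-Lipschitz on $[-1,1]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:omd}]
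By \eqref{eq:omd} with $\rho=1/2$, the reward $r_{k+1}$ maximizes over $\cR$ the
quadratic
\[
G_k(r):=\langle\wh g_k,r_k-r\rangle-\tfrac14\norm{r_k-r}_k^2
=\wh Y_k(r)-\tfrac14\norm{r_k-r}_{k-1}^2 .
\]
Expand $G_k$ around $r_{k+1}$. The linear term is nonpositive on the convex set
$\cR$, so $G_k(r)\le G_k(r_{k+1})-\frac14\norm{r_{k+1}-r}_k^2$. On summing over
$k$ the seminorms telescope. As $\norm\cdot_0=0$, we obtain
$\sum_k\wh Y_k(r)\le\sum_kG_k(r_{k+1})$.

Fix $k,h$ and put
\[
v=r_{k,h}-r_{k+1,h},\quad
t=\Bigl(\frac4{K^2}+\sum_{j\le k}v(z_{j,h})^2\Bigr)^{1/2},\quad
w=\min\bigl\{1,D_{\cR_h}(z_{k,h};\mathcal D_{k-1,h};4/K^2)\bigr\}.
\]
The definitions of $t$ and $D_{\cR_h}$ give $|v(z_{k,h})|\le wt$. Stage $h$
therefore contributes to $G_k(r_{k+1})$ at most
\[
(1+\alpha_+)wt-\frac{\alpha_+}4t^2+\frac{\alpha_+}{K^2}
+\wh\E_h\Bigl[(1+\alpha_-)|v|-\frac{k\alpha_-}4v^2\Bigr]
\le\frac{c_+}4w^2+\frac{\alpha_+}{K^2}+\frac{c_-}{4k},
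\]
where we maximized over $t$ and $|v|$. Sum over $k$ and $h$, using
$\sum_{k,h}w^2\le Hd_\cR$, $\alpha_+\le c_+$ and $\sum_k1/k\le1+\log K$.
\end{proof}

\subsection{Proof of the Policy-Planning Error Bound}

\subsubsection{Technical Lemmas}

Call episode $k$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
\bigl|\wh f_{k,h}-u_{k,h}-P_h\wh V_{k,h+1}\bigr|\le b_{k,h}
\qquad\text{pointwise, for all }h\in[H].
\end{equation}

\begin{lemma}[Direct comparison]\label{lem:compare}
If episode $k$ is accurate, then every policy $\pi$ satisfies
\[
J_{u_k}(\pi)-J_{u_k}(\pi_k)
\le\frac2\tau\,\E_{\pi_k}\Bigl[\Bigl(\sum_{h=1}^Hb_{k,h}(z_h)\Bigr)^2\Bigr].
\]
\end{lemma}

\begin{lemma}[Regression]\label{lem:regression}
With probability at least $1-\delta/4$, all episodes are accurate.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:policy}}

\begin{proof}
Fix $h$ and apply Lemma~\ref{lem:tail}, with $M=1$ and $\varepsilon=0$, to
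$X_k=b_{k,h}(z_{k,h})^2/(2\beta^2)$. Since $\beta\ge4\Vm$, we have
$0\le2X_k\le\min\{1,D_{\cF_h}^2(z_{k,h};\mathcal D_{k-1,h};\lambda)\}$. In
particular $X_k-X_k^2\ge X_k/2$, and so
\[
\sum_{k=1}^K\E_{d_h^{\pi_k}}b_{k,h}^2
\le2\beta^2\Bigl(\dim_K(\cF_h,\lambda)+2\log\frac{4H}\delta\Bigr).
\]
Lemmas~\ref{lem:compare} and~\ref{lem:regression} and the Cauchy--Schwarz
inequality now give
\[
T_2\le\frac{2H}\tau\sum_{h=1}^H\sum_{k=1}^K\E_{d_h^{\pi_k}}b_{k,h}^2
\le\frac{4H^2\beta^2}\tau\Bigl(d_\cF+2\log\frac{4H}\delta\Bigr).\qedhere
\]
\end{proof}

\subsubsection{Proofs of the Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\wh\pi=\pi_k$ and drop $k$ elsewhere. Put $g_h=u_h+P_h\wh V_{h+1}$ and
$\eta_h=(\wh Q_h-g_h)/\tau$. By \eqref{eq:gibbs}, the regularized reward of
$\wh\pi$ at stage $h$ is
$u_h-\wh Q_h+\wh V_h=\wh V_h-P_h\wh V_{h+1}-\tau\eta_h$. Telescoping gives
\begin{equation}\label{eq:own}
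J_u(\wh\pi)=\wh V_1(s_1)-\tau\,\E_{\wh\pi}\sum_{h=1}^H\eta_h(z_h).
\end{equation}

\emph{The effect of clipping.}
By \eqref{eq:accurate}, $g_h\le\wh f_h+b_h\le g_h+2b_h$, so
$\wh Q_h\ge\min\{\Vm,g_h\}$. Since $u_h\ge-\Vm/H$, backward induction shows that
$g_h$, $\wh Q_h$ and $\wh V_h$ are all at least $-(H-h+1)\Vm/H$. The lower clip
is thus inactive, and $\wh Q_h=\min\{\Vm,\wh f_h+b_h\}$. Consequently
\begin{equation}\label{eq:clip}
\eta_h^+\le2b_h/\tau,\qquad\text{and}\qquad
\wh Q_h=\Vm\ \text{ wherever }\eta_h<0 .
\end{equation}

\emph{One step.}
Let $V^\pi,Q^\pi$ be the values of $\pi$ for the reward $u$, and define
\[
Z_h=e^{(V_h^\pi-\wh V_h)/\tau},\qquad A_h=e^{(Q_h^\pi-\wh Q_h)/\tau}.
\]
When $V_h^\pi(s)>-\infty$, \eqref{eq:gibbs} gives
$\log Z_h(s)=\E_{a\sim\pi_h(\cdot\mid s)}\log(A_h\wh\pi_h/\pi_h)$. Also
$\eta_h+\log A_h=P_h\log Z_{h+1}$. By Jensen's inequality,
\[
Z_h(s)\le\E_{a\sim\wh\pi_h(\cdot\mid s)}A_h(s,a),\qquad
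e^{\eta_h}A_h\le P_hZ_{h+1},
\]
the first bound being trivial if $V_h^\pi(s)=-\infty$. Where $\eta_h<0$, we have
$Q_h^\pi\le\Vm=\wh Q_h$ by \eqref{eq:clip}. There $A_h\le1$, and hence
$A_h=e^{\eta_h}A_h+(1-e^{\eta_h})A_h\le P_hZ_{h+1}+\eta_h^-$. For either sign of
$\eta_h$, therefore,
\begin{equation}\label{eq:step}
Z_h(s)\le\E_{a\sim\wh\pi_h(\cdot\mid s)}
\bigl[e^{-\eta_h^+}P_hZ_{h+1}+\eta_h^-\bigr].
\end{equation}

\emph{The whole trajectory.}
Let $S_\pm=\sum_h\eta_h^\pm(z_h)\ge0$. Iterating \eqref{eq:step}, with
$Z_{H+1}=1$ and $e^{-\eta_h^+}\le1$, we obtain
\[
1+\frac{J_u(\pi)-\wh V_1(s_1)}\tau\le Z_1(s_1)
\le\E_{\wh\pi}\bigl[e^{-S_+}+S_-\bigr]
\le1-\E_{\wh\pi}[S_+-S_-]+\frac12\E_{\wh\pi}S_+^2 .
\]
By \eqref{eq:own}, this says
$J_u(\pi)-J_u(\wh\pi)\le\frac\tau2\E_{\wh\pi}S_+^2$. Finally,
$S_+\le\frac2\tau\sum_hb_h(z_h)$ by \eqref{eq:clip}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
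Fix $h$. For $\theta=(f,g,V)\in\cF_h\times\cF_h\times\cV_{h+1}$ and $j<K$, put
\[
\Delta_j=(f-g)(z_{j,h}),\qquad
\xi_j=V(s_{j,h+1})-[P_hV](z_{j,h}),\qquad
X_j=-\frac{\Delta_j\xi_j}{8\Vm^2}.
\]
Then $|\Delta_j|\le4\Vm$, $|\xi_j|\le2\Vm$ and $|X_j|\le1$. Let $\E_{j-1}$
condition on all observations up to and including $z_{j,h}$. We have
$\E_{j-1}X_j=0$. Also $\E_{j-1}\xi_j^2\le\Vm^2$, so
$\E_{j-1}X_j^2\le\Delta_j^2/(64\Vm^2)$.

Let $\kappa=\Vm/K^2$. Both maps in \eqref{eq:soft} are $1$-Lipschitz in the sup
norm, so $\kappa/2$-covers of $\cF_{h+1}$ and $\cB_{h+1}$ induce a
$\kappa$-cover of $\cV_{h+1}$. Thus at most $M=\oN_{\cF\oplus\cB}(\kappa)^2$
triples approximate every $\theta$ to within $\kappa$ in each coordinate. Such
an approximation moves $\Delta_j$ and $\xi_j$ by at most $2\kappa$ each, and so
moves $X_j$ by at most $\varepsilon=12\Vm\kappa/(8\Vm^2)=3/(2K^2)$. We have
$\log(M/p)\le2\Lambda$ and $4(K-1)\varepsilon\le3/2\le\Lambda$. By
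Lemma~\ref{lem:tail}, for all $\theta$ and all $k\in[K]$,
\[
\sum_{j<k}\Delta_j\xi_j\le\frac18\sum_{j<k}\Delta_j^2+24\Vm^2\Lambda .
\]

Now take $f=\wh f_{k,h}$, $V=\wh V_{k,h+1}$ and $g=u_{k,h}+P_hV$, which lies in
$\cF_h$ by Assumption~\ref{ass:complete}. The regression labels are
$g(z_{j,h})+\xi_j$, and $f$ fits them at least as well as $g$ does. Hence
$\sum_{j<k}\Delta_j^2\le2\sum_{j<k}\Delta_j\xi_j$. With the last display, this
gives $\sum_{j<k}\Delta_j^2\le64\Vm^2\Lambda=\beta^2-\lambda$. The definition of
$D_{\cF_h}$ then yields
$|f-g|\le\beta D_{\cF_h}(\,\cdot\,;\mathcal D_{k-1,h};\lambda)$. Since also
$|f-g|\le4\Vm$, we obtain \eqref{eq:accurate}.
\end{proof}

\section{Proof of Corollary~\ref{cor:gap}}

\begin{proof}
The payoff is concave in the reward, so
$\mathcal L(\pi,\bar r_K)\ge K^{-1}\sum_k\mathcal L(\pi,r_k)$ for every $\pi$.
Together with the formula for $\mathcal L(\bar\pi_K,r)$, this bounds the gap by
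$\Reg(K)/K$.
\end{proof}

\end{document}
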